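\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\def\eps{\varepsilon}\def\ua{\underline{\alpha}}
\def\Rcal{\mathcal{R}}\def\1{\mathbf{1}}

\title{\bf On adaptive strong posterior contraction rates for hierarchical
Besov-Laplace priors in the white noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the recovery of a spatially inhomogeneous function of
unknown smoothness, and of its derivatives, in the white noise model. We first
determine the sharp posterior contraction rates, in the Sobolev norms $H^s$, of
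the Besov-Laplace prior with a hyperprior on its regularity. This answers a
question of Dolera, Favaro and Giordano: the adaptive plug-in property holds in
an explicit zone, and always fails over $B^\beta_{11}$. We then show that the
failure disappears once the weights of the prior are perturbed by independent
gamma variables of arbitrarily small variance. The resulting prior does not
depend on the sample size, and adaptively attains the exact minimax rate over
$B^\beta_{pq}$ in the dense, critical and sparse zones. Over $B^\beta_{11}$,
this extends the range $s<(\beta-d)/3$ available to optimally tuned
Besov-Laplace priors to the full range $s<\beta-d/2$. Finally, within a broad
class of coefficient distributions, we prove that polynomial tails are necessary
and sufficient for optimality in the sparse zone.
\end{abstract}

\section{Introduction}

Besov-Laplace priors, introduced by Lassas et al.~\cite{LSS09}, are random
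wavelet series with independent, weighted Laplace coefficients. They penalise the
coefficients in an $\ell^1$-sense, which makes them a standard model for images
and signals that are regular over most of their domain but have edges or spikes.
Such spatially inhomogeneous functions are described by the Besov spaces
$B^\beta_{pq}$ with $p<2$. Over these spaces, linear estimators \cite{DJ98} and
Gaussian priors \cite{AW24} miss the minimax rate by a power of the sample size.

Edges and spikes are visible mainly through derivatives. It is therefore natural
to measure posterior contraction in the `strong' Sobolev norms $H^s$, $s\ge0$. A
rate in $H^s$ implies that one can infer derivatives of order up to $s$ by simply
differentiating the posterior draws. When the resulting rates are optimal, the
prior is said to have the plug-in property; see \cite{LL22}.

\subsection{Existing literature and motivation}\label{Sec:Lit}

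Agapiou et al.~\cite{ADH21} obtained minimax $L^2$-rates over $B^\beta_{11}$ for
Besov-Laplace priors that are rougher than the truth and rescaled by a power of
the sample size $n$. Adaptive results, for losses of order zero, are given in
\cite{AS24,G23}.

Strong norms were first considered for these priors by Dolera, Favaro and
Giordano \cite{DFG24}. Their Theorem 1 states that the unscaled
smoothness-matching prior contracts in $H^s$ at the rate
$n^{-(\beta-s)/(2\beta+d)}$, for all $f_0\in B^\beta_{11}$ and
$0\le s<\beta-d/2$. This does not hold as stated. The proof uses that
$l^{1/2+\beta/d}f_{0,l}$ is bounded in $l$, which does not follow from
$f_0\in B^\beta_{11}$. The authors have since replaced the statement, in
\cite{DFGrev}, by the sharp $H^s$-rates for deterministic choices of the
regularity and of a power rescaling. To our knowledge this is the best available
result. Over $B^\beta_{11}$, it shows that the minimax rate is attained only if
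$s<(\beta-d)/3$, and then only by undersmoothing priors that depend on $n$. In
the sparse zone of the minimax theory, no tuning is optimal. It was also asked in
\cite[Section 4.1]{DFG24} whether simple hierarchical Besov priors achieve
adaptive rates and an adaptive plug-in property. Sobolev-norm rates in
exponential families are studied in \cite{DFG26}.

The benefit of heavier tails in series priors was established by Agapiou and
Castillo \cite{AC24}. Together with Egels, they obtained adaptive rates over Besov
balls in Lebesgue norms, including the sparse zone, up to logarithmic factors
\cite{ACE25}. They also found sharp $L^2$-rates over hyperrectangles for stretched
exponential tails and deterministic weights \cite{ACE26}. Exact $L^2$-rates over
Besov balls are known for a model selection prior \cite{GVZ20}. Adaptive rates in
derivative-type losses are known for thresholding estimators, such as those of
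\cite{JS05,JP14}, but these results do not concern posterior distributions.

\subsection{Our contributions}

We study the series priors
$$
 f=\sum_{l\ge1}l^{-1/2-\alpha/d}Z_l\psi_l,\qquad
 Z_l\ \text{i.i.d.\ with density } h,\qquad \alpha\sim G.
$$
They involve no rescaling, no truncation and no dependence on $n$.

Theorem \ref{Theo:Laplace} gives the sharp $H^s$-rates over $B^\beta_{pp}$ when
$h$ is the Laplace density or a stretched exponential one. It identifies exactly
when the hierarchical Besov-Laplace prior has the adaptive plug-in property. Over
$B^\beta_{11}$, this prior is polynomially faster than the smoothness-matching
one, but it is not minimax.

Theorem \ref{Theo:Main}, our main result, shows that the exact minimax rate is
attained whenever $h$ has polynomial tails. This holds over $B^\beta_{pq}$ for all
$p,q\in[1,\infty]$ and all $0\le s<\beta-d(1/p-1/2)_+$, both for $\alpha=\beta$
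and adaptively. It covers Besov-Laplace priors with gamma-perturbed weights. It
thus removes from \cite{DFGrev} the restriction on $s$, the dependence on $n$ and
the need to know $\beta$.

Theorem \ref{Theo:Nec} gives the converse. In the class of densities that we
consider, no $h$ with lighter tails is minimax at any point of the sparse zone,
even if the whole non-increasing sequence of weights is chosen from the data.

The main difficulty is that the likelihood selects $\alpha$ according to the
$L^2$-distance, whereas the $H^s$-error may be driven by a few high-frequency
coefficients that are negligible in $L^2$. We deal with this through an oracle
inequality, Lemma \ref{Lem:Oracle}, which lets us compare the same posterior with
a different value of $\alpha$ at each resolution level.

\subsection{Organisation of the paper}

Section \ref{Sec:Model} sets up the model and describes the approach. The results
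are stated in Section \ref{Sec:Main} and discussed further in Section
\ref{Sec:Disc}. The lemmas on which they rest are proved in Section
\ref{Sec:Proofs}.

\section{On hierarchical series priors in the white noise model}\label{Sec:Model}

\subsection{Preliminaries and notation}

Let $\{\psi_l\}_{l\ge1}$ be an orthonormal basis of $L^2([0,1]^d)$ made of
$S$-regular boundary-corrected wavelets, ordered by resolution. Write
$f_l=\langle f,\psi_l\rangle_{L^2}$ and $I_j=\{l:2^j\le l<2^{j+1}\}$, and set
$$
 \|f\|_{H^s}^2=\sum_{l\ge1}l^{2s/d}f_l^2,\qquad
 \|f\|_{B^\beta_{pq}}=\Big\|\Big(2^{j(\beta/d+1/2-1/p)}
 \|(f_l)_{l\in I_j}\|_{\ell^p}\Big)_{j\ge0}\Big\|_{\ell^q}.
$$
We take these as definitions. For $s,\beta<S$ they are equivalent to the usual
norms \cite[Section 4.3]{GN16}. The ball of radius $R>0$ is denoted by
$B^\beta_{pq}(R)$. Throughout, we assume
\begin{equation}\label{Eq:Range}
 p,q\in[1,\infty],\qquad 0\le s<\beta-d(1/p-1/2)_+,
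\end{equation}
and we abbreviate
$$
 b=\frac12+\frac\beta d,\qquad w=\frac{2s}{d},\qquad c=2b-\frac2p,\qquad
 \zeta=\frac{c-w}{2c}=\frac{\beta-s+d/2-d/p}{2\beta+d-2d/p}.
$$
For $p\le2$, the condition on $s$ reads $0\le w<c$. The minimax rate over
$B^\beta_{pq}(R)$ in $H^s$ is
\begin{equation}\label{Eq:Minimax}
 \eps_n^*=\begin{cases}
 n^{-(\beta-s)/(2\beta+d)}, & 1+w<bp\quad\text{(dense zone)},\\
 (\log n/n)^{\zeta}(\log n)^{(1-p/q)_+/2}, & 1+w=bp\quad\text{(critical zone)},\\
 (\log n/n)^{\zeta}, & 1+w>bp\quad\text{(sparse zone)}.
 \end{cases}
\end{equation}
These rates are classical, cf.~\cite{DJKP97} and \cite[Theorem 3.1]{JP14}. Lemma
\ref{Lem:Minimax} gives the lower bound in the form needed here. For $p\ge2$ only
the dense zone occurs. For $p=1$ the critical value is $s=\beta/2-d/4$.

We write $\phi$ for the standard normal density and $\log_+=\max\{\log,0\}$. The
letter $C$ and the symbols $\lesssim,\gtrsim,\simeq$ involve constants that do not
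depend on $n$, on the indices $j,l$, or on the truth within the ball under
consideration. The sample size is always taken sufficiently large.

\subsection{The Gaussian white noise model, hierarchical priors and posteriors}

We observe $X^{(n)}=(X_l^{(n)})_{l\ge1}$, where $X^{(n)}_l=f_{0,l}+W_l/\sqrt n$
and the $W_l$ are independent standard normal variables. The law of the data is
$P^{(n)}_{f_0}$, with expectation $E^{(n)}_{f_0}$.

Call a probability density $h$ on $\R$ \emph{admissible} if it is even, positive,
continuous and non-increasing on $[0,\infty)$, has finite variance, and
\begin{equation}\label{Eq:Concave}
 u\mapsto\log h(e^u)\quad\text{is concave on }\R.
\end{equation}
Let $Z,Z_1,Z_2,\dots$ be i.i.d.\ with an admissible density $h$. For non-negative
weights $\tau\in\ell^2$, let $\Pi_\tau$ be the law of $\sum_l\tau_lZ_l\psi_l$.
When $\tau_l=l^{-1/2-\alpha/d}$ we write $\Pi_\alpha$. For a probability measure
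$G$ on $(0,\infty)$, we set $\Pi^G=\int\Pi_\alpha\,G(d\alpha)$.

It is convenient to work in units of the noise. Put $Y_l=\sqrt nX_l^{(n)}$,
$\theta_l=\sqrt nf_l$, $\theta_{0,l}=\sqrt nf_{0,l}$ and
$$
 K_\alpha=n^{d/(2\alpha+d)},\qquad
 \sigma_l(\alpha)=\sqrt n\,l^{-1/2-\alpha/d}=(K_\alpha/l)^{1/2+\alpha/d}.
$$
Uniformly for $\alpha$ in compact subsets of $(0,\infty)$, and for fixed $u>0$,
\begin{equation}\label{Eq:K}
 \sum_{l\ge1}\log(1+\sigma_l(\alpha)^2)\lesssim K_\alpha,\qquad
 e^{2du/(2\alpha+d)^2}\le\frac{K_{\alpha-u/\log n}}{K_\alpha}\le e^{2u/d}.
\end{equation}
The first bound follows by comparing the sum with an integral, and the second
from the definition of $K_\alpha$. For $\sigma>0$ let
$$
 h_\sigma(\theta)=\frac{h(\theta/\sigma)}{\sigma},\qquad
 m_\sigma(x)=\int\phi(x-\theta)h_\sigma(\theta)d\theta,\qquad
 \pi_\sigma(\theta|x)=\frac{\phi(x-\theta)h_\sigma(\theta)}{m_\sigma(x)}.
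$$
Under the posterior $\Pi^G(\cdot|X^{(n)})$, given $\alpha$, the $\theta_l$ are
independent with densities $\pi_{\sigma_l(\alpha)}(\cdot|Y_l)$. The posterior law
of $\alpha$ is proportional to $\Lambda(\alpha)G(d\alpha)$, where
\begin{equation}\label{Eq:Lambda}
 \Lambda(\alpha)=\prod_{l\ge1}\frac{m_{\sigma_l(\alpha)}(Y_l)}{\phi(W_l)}.
\end{equation}
Indeed, the marginal law of the data under $\Pi_\alpha$ is equivalent to
$P^{(n)}_{f_0}$ by the Cameron-Martin theorem. By martingale convergence, the
product converges almost surely to the corresponding positive density.

\subsection{An oracle approach to strong posterior contraction rates}

We say that $\Pi^G$ \emph{contracts at rate $\eps_n$ in $H^s$} over a set
$\mathcal B$ if, for all $M_n\to\infty$,
$$
 \sup_{f_0\in\mathcal B}E^{(n)}_{f_0}
 \Pi^G\big(\|f-f_0\|_{H^s}>M_n\eps_n\,\big|\,X^{(n)}\big)\to0.
$$
The rate is \emph{sharp} if this supremum stays bounded away from zero when $M_n$
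is replaced by a sufficiently small positive constant.

Let $\E$ denote expectation when $X^{(n)}\sim P^{(n)}_{f_0}$ and $(\alpha,f)$ is
then drawn from the posterior. For a cut-off $\ua>0$ and $I\subset\N$, define
$$
 \Delta_l=\theta_l-\theta_{0,l},\qquad
 \Rcal(I)=\E\Big[\1_{\{\alpha\ge\ua\}}\sum_{l\in I}\Delta_l^2\Big].
$$
By Markov's inequality,
\begin{equation}\label{Eq:Markov}
 E^{(n)}_{f_0}\Pi^G\big(\|f-f_0\|_{H^s}>M_n\eps_n\big|X^{(n)}\big)
 \le E^{(n)}_{f_0}\Pi^G(\alpha<\ua|X^{(n)})
 +\frac{2^w}{M_n^2n\eps_n^2}\sum_{j\ge0}2^{jw}\Rcal(I_j).
\end{equation}
This is the reduction to posterior second moments used in \cite{DFM24,DFG24}. The
cut-off is needed because draws with small $\alpha$ do not belong to $H^s$.

Lemma \ref{Lem:Alpha} controls the first term. No matching upper bound on $\alpha$
is available, since the truth may be very smooth apart from a few coefficients.
We show instead that passing from $\alpha$ to any smaller $\alpha'$ lowers the
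marginal likelihood by a factor of at most $e^{CK_{\alpha'}}$, whatever the data.
As a result, the errors in excess of the thresholds associated with $\alpha'$ have
expected total energy $O(K_{\alpha'})$. This holds for every $\alpha'$, which can
therefore be optimised separately on each block $I_j$.

\section{Main results}\label{Sec:Main}

\subsection{Hierarchical Besov-Laplace priors}

For $h(x)=e^{-|x|}/2$, the measure $\Pi_\alpha$ is the $\alpha$-regular
Besov-Laplace prior of \cite{DFG24}, and $\Pi^G$ is its hierarchical version. This
density is admissible. So are the densities proportional to $e^{-|x|^r}$, $r>0$,
and all even, positive, log-concave densities.

We also consider Besov-Laplace priors with \emph{gamma-perturbed weights}. Fix
$\nu>2$ and let $\xi_l$ be i.i.d.\ gamma variables with mean $1$ and variance
$1/\nu$. Given $\alpha$ and $(\xi_l)$, let the $f_l$ be independent with densities
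\begin{equation}\label{Eq:Gamma}
 t\mapsto\tfrac12\,\xi_l\,l^{1/2+\alpha/d}\exp\big(-\xi_l\,l^{1/2+\alpha/d}|t|\big).
\end{equation}
Integrating out the $\xi_l$ gives $\Pi_\alpha$ with
$h(x)=\frac12(1+|x|/\nu)^{-\nu-1}$. This is the generalised double Pareto density
of Armagan et al.~\cite{ADL13}. It is admissible, and it converges to the Laplace
density as $\nu\to\infty$.

Admissible densities fall into two classes, according to the limiting slope
$-\kappa\in[-\infty,0)$ of the function in \eqref{Eq:Concave}. If $\kappa<\infty$,
then
\begin{equation}\label{Eq:Poly}
 h(x')\ge(x'/x)^{-\kappa}h(x),\qquad 0<x\le x',
\end{equation}
and we say that $h$ has \emph{polynomial tails}. This is the case for
\eqref{Eq:Gamma}, and for Student densities with more than two degrees of freedom.
If $\kappa=\infty$, then $h$ decays faster than every power and all its moments
are finite.

\subsection{Adaptive strong posterior contraction rates}

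We begin with unperturbed weights. The Besov-Laplace prior is the case $r=\rho=1$
of the following result.

\begin{theorem}\label{Theo:Laplace}
Let $h(x)\propto e^{-|x|^r}$ with $0<r\le1$, and put $\rho=r/(2-r)$. Let $G$ have
a positive continuous density on $(0,\infty)$. Assume \eqref{Eq:Range}, and let
$z$ be the positive root of
$$
 cz^2+\rho(1+c)z=\rho .
$$
Then, for every $R>0$, $\Pi^G$ contracts in $H^s$ over $B^\beta_{pp}(R)$ at the
sharp rate
$$
 \eps_n=\begin{cases}
 n^{-(\beta-s)/(2\beta+d)}, & p\ge2,\\
 \max\big\{n^{-(\beta-s)/(2\beta+d)},\ n^{-(1-z)\zeta}\big\}, & 1\le p<2.
 \end{cases}
$$
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{Eq:Markov} and Lemma \ref{Lem:Upper}.
Sharpness follows from Lemma \ref{Lem:Minimax} when
$\eps_n=n^{-(\beta-s)/(2\beta+d)}$, and from Lemma \ref{Lem:Spike} otherwise.
\end{proof}

The second term in the maximum is $(n^z/n)^\zeta$. Thus exponential tails replace
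the factor $\log n$ in the sparse minimax rate by $n^z$.

\begin{remark}[The adaptive plug-in property of Besov-Laplace priors]
Take $r=1$. For $p\ge2$ the prior is adaptively minimax for all $s<\beta$. For
$p<2$, comparing exponents shows that it is minimax if and only if
$$
 s\le s_*:=\frac d2\cdot\frac{1/(2b)-z}{(1-z)/c-1/(2b)}.
$$
The quadratic equation gives $1/(c+2)<z<1/(c+1)$. For $p=1$ we have $2b=c+2$, so
$s_*<0$ and the prior is never minimax. It is nonetheless polynomially faster than
the smoothness-matching prior, whose sharp rate is $n^{-\zeta c/(1+c)}$
\cite{DFGrev}. For instance, over $B^1_{11}$ with $d=1$ and $s=0$, the exponent is
$1-1/\sqrt2\approx0.293$, compared with $1/4$ for the matching prior and the
minimax value $1/3$.

For $1<p<2$, the expansion $1/z=c+2+O(1/c)$ gives $s_*\to d(p-1)/(2-p)$ as
$\beta\to\infty$. Hence only boundedly many derivatives are recovered optimally,
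however smooth the truth.
\end{remark}

These restrictions disappear when the weights are perturbed as in
\eqref{Eq:Gamma}.

\begin{theorem}\label{Theo:Main}
Let $h$ be admissible with polynomial tails, and assume \eqref{Eq:Range}. Suppose
that either
\begin{enumerate}
\item[(a)] $G$ is the point mass at $\beta$; or
\item[(b)] $G$ is concentrated on $(0,A]$ for some $A\in[\beta,\infty)$, and has a
positive continuous density there.
\end{enumerate}
Then, for every $R>0$, $\Pi^G$ contracts in $H^s$ over $B^\beta_{pq}(R)$ at the
minimax rate $\eps_n^*$ in \eqref{Eq:Minimax}, and this rate is sharp.
\end{theorem}

\begin{proof}
Combine \eqref{Eq:Markov} with Lemma \ref{Lem:Upper}, and use Lemma
\ref{Lem:Minimax} for sharpness.
\end{proof}

Part (a) gives what was sought in \cite{DFG24}: an unscaled smoothness-matching
prior that is optimal over $B^\beta_{11}$ for all $s<\beta-d/2$. In part (b) one
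may take $G$ uniform on $(0,S]$. A single prior is then exactly minimax for all
$p,q,R,s$ and all the regularities that the wavelet basis can represent.

The next result shows that the tail condition cannot be weakened.

\begin{theorem}\label{Theo:Nec}
Assume \eqref{Eq:Range} with $p<2$, and let $R>0$. Suppose that either
\begin{enumerate}
\item[(a)] $h$ is admissible without polynomial tails, and $t_n=\log n$; or
\item[(b)] $h$ is the Laplace density, and $t_n=n^v$ with $0<v<1/(1+2c)$.
\end{enumerate}
Then there are a fixed $f_0\in B^\beta_{p1}(R)\subset B^\beta_{pq}(R)$, integers
$n_i\to\infty$, and events of $P_{f_0}^{(n_i)}$-probability at least $1-1/i$ on
which
$$
 \Pi_\tau\big(\|f-f_0\|_{H^s}\le i\,(t_{n_i}/n_i)^\zeta\,\big|\,X^{(n_i)}\big)\le1/i
 \qquad\text{for all non-increasing }\tau\in\ell^2 .
$$
\end{theorem}

\begin{proof}
Fix $i$. For $M>0$ let $a^2=Mt_n$, and let $N$ be the largest power of two with
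$aN^{c/2}\le2^{-i}R\sqrt n$. With $\delta$ from Lemma \ref{Lem:Weights},
$$
 \delta N^wa^2/n\ge\delta\,2^{-w}(2^{-i}R)^{2w/c}(Mt_n/n)^{2\zeta}.
$$
As $\zeta>0$, we can choose $M$, independently of $n$, so that this exceeds
$i^2(t_n/n)^{2\zeta}$. As $n\to\infty$, we have $a\to\infty$, $a^2/N\to0$ and
$$
 e^{2a^2}P(|Z|\ge\sqrt N/2)\to0.
$$
In case (a), the last limit holds because $e^{2a^2}=n^{2M}$, $N$ exceeds a positive
power of $n$, and all moments of $Z$ are finite. In case (b), it holds because
$\sqrt N\simeq n^{(1-v)/(2c)}$ and $(1-v)/(2c)>v$.

We may therefore choose $n_i>n_{i-1}$, with corresponding $a_i\le\sqrt{N_i}$, such
that $N_i\ge4N_{i-1}$, $P(|W_1|>a_i)\le1/i$, and the bound in Lemma
\ref{Lem:Weights} is at most $1/i$. The function
$f_0=\sum_ia_in_i^{-1/2}\psi_{N_i}$ has $B^\beta_{p1}$-norm at most
$\sum_i2^{-i}R=R$. It satisfies the hypothesis of that lemma at each $n_i$, which
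proves the claim.
\end{proof}

Any hierarchical or empirical Bayes posterior built on non-increasing weights is a
data-dependent mixture of the measures $\Pi_\tau(\cdot|X^{(n)})$. Theorem
\ref{Theo:Nec} applies to all of them, so it allows random regularity, rescaling
and truncation, with $n$-dependent hyperpriors. Together with Theorem
\ref{Theo:Main}, it gives the following characterisation.

\begin{corollary}
Let $h$ be admissible, and fix any $(\beta,p,q,s)$ in the sparse zone and $R>0$.
The following are equivalent, with contraction understood in $H^s$ over
$B^\beta_{pq}(R)$.
\begin{enumerate}
\item[(i)] The density $h$ has polynomial tails.
\item[(ii)] The smoothness-matching prior $\Pi_\beta$ contracts at rate $\eps_n^*$.
\item[(iii)] The hierarchical priors of Theorem \ref{Theo:Main}(b) contract at rate
$\eps_n^*$.
\item[(iv)] Some sequence of mixtures of the priors $\Pi_\tau$, with $\tau$
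non-increasing, contracts at rate $\eps_n^*$.
\end{enumerate}
\end{corollary}

\begin{remark}[The case of $B^\beta_{11}$]
For $p=1$, Theorem \ref{Theo:Nec}(b) rules out every rate exponent larger than
$(2\beta-2s-d)/(4\beta-d)$. This is below the minimax exponent whenever
$s>(\beta-d)/3$. The barrier found in \cite{DFGrev} for deterministic tunings thus
persists for all data-driven monotone weights, and already at a fixed truth. The
weights in \eqref{Eq:Gamma} escape it because they are not monotone.
\end{remark}

\subsection{Applications to derivative estimation}

For a multi-index $\gamma\in\N_0^d$, let $D^\gamma$ be the corresponding
distributional derivative. The plug-in posterior for $D^\gamma f_0$ is the law of
$D^\gamma f$ under $\Pi^G(\cdot|X^{(n)})$. We set $\|g\|_{L^2}=\infty$ if
$g\notin L^2$.

\begin{corollary}
Let $\Pi^G$ be the prior \eqref{Eq:Gamma}, with any $\nu>2$ and $\alpha$ uniform on
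$(0,S]$. Let $\beta<S$, and let \eqref{Eq:Range} hold with $s=|\gamma|$. Then, for
all $R>0$ and $M_n\to\infty$,
$$
 \sup_{f_0\in B^\beta_{pq}(R)}E^{(n)}_{f_0}\Pi^G\big(
 \|D^\gamma f-D^\gamma f_0\|_{L^2}>M_n\eps_n^*\,\big|\,X^{(n)}\big)\to0.
$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{Theo:Main}(b) and the bound
$\|D^\gamma g\|_{L^2}\lesssim\|g\|_{H^{|\gamma|}}$.
\end{proof}

For example, with $d=1$, the first derivative of a function in $B^\beta_{11}$ is
recovered adaptively at the $H^1$-minimax rate for all $\beta\in(3/2,S)$. The tuned
priors of \cite{DFGrev} attain this rate only for $\beta>4$.

\section{Discussion}\label{Sec:Disc}

In the priors studied here, the hyperprior on $\alpha$ provides adaptation to
smoothness without logarithmic loss. The tails of $h$ determine which isolated
high-frequency coefficients survive the shrinkage, and hence which derivatives are
recovered optimally.

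\subsection{Log-concavity and computation}

The priors of Theorem \ref{Theo:Main} are not log-concave. By Theorem
\ref{Theo:Nec}, no admissible log-concave $h$ could be used in its place. Given
$\alpha$ and $(\xi_l)$, however, the prior \eqref{Eq:Gamma} is an ordinary weighted
Laplace prior. Given $\alpha$ and $f$, the $\xi_l$ are independent gamma variables
with shape $\nu+1$ and rate $\nu+l^{1/2+\alpha/d}|f_l|$. A sampler for hierarchical
Besov-Laplace priors thus needs only one additional conjugate step.

\subsection{Beyond the present setting}

The proof of Theorem \ref{Theo:Main} uses that $G$ has bounded support, and we make
no claim for unbounded hyperpriors there. All our proofs use the product form of
the likelihood. Extending Lemma \ref{Lem:Oracle} to density estimation or to
non-diagonal inverse problems is left open.

\section{Proofs}\label{Sec:Proofs}

We define a non-increasing function $T$, which plays the role of a squared
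threshold, by
$$
 T(\sigma)=\begin{cases}
 1+\sigma^{-2\rho} & \text{in the setting of Theorem \ref{Theo:Laplace}},\\
 1+\log_+(1/\sigma) & \text{in the setting of Theorem \ref{Theo:Main}}.
 \end{cases}
$$
Let $\mathcal A$ be any compact subset of $(0,\infty)$ in the first setting. In the
second, let $\mathcal A=[\beta,A]$, with $A=\beta$ in case (a). In all cases,
\begin{equation}\label{Eq:Window}
 G([\alpha'-1/\log n,\alpha'])\gtrsim1/\log n\qquad
 \text{uniformly in }\alpha'\in\mathcal A.
\end{equation}

\subsection{Univariate posteriors}

Besides $m_\sigma$, we need
$\tilde m_\sigma(x)=\int e^{(x-\theta)^2/4}\phi(x-\theta)h_\sigma(\theta)d\theta$.

\begin{lemma}\label{Lem:Uni}
Let $h$ be admissible. The following hold with $C$ depending only on $h$.
\begin{enumerate}
\item[(i)] The law of $|\theta|$ under $\pi_\sigma(\cdot|x)$ is stochastically
non-decreasing in $\sigma$. For fixed $\sigma$, it is stochastically smallest at
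$x=0$.
\item[(ii)] If $\sigma\le\sigma'$, then $m_\sigma\le(1+\sigma'^2)^Cm_{\sigma'}$ and
$\tilde m_\sigma\le(1+\sigma'^2)^C\tilde m_{\sigma'}$ on $\R$.
\item[(iii)] For all $t\in\R$,
$E\int\theta^2\pi_\sigma(\theta|t+W_1)d\theta\le C(\sigma^2+t^2)$.
\item[(iv)] If $\sigma\le1$ and $|x|\le2a$, then
$\pi_\sigma(|\theta|\ge a/2\,|\,x)\le Ce^{2a^2}P(|Z|\ge a/(2\sigma))$.
\item[(v)] For $h$ as in Theorem \ref{Theo:Laplace} or \ref{Theo:Main},
$\tilde m_\sigma\le e^{CT(\sigma)}m_\sigma$ on $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the usual monotone likelihood ratio argument: reweighting a law on
$[0,\infty)$ by a non-decreasing function makes it stochastically larger. The
density of $|\theta|$ is proportional to
$\cosh(x\theta)e^{-\theta^2/2}h_\sigma(\theta)$. The factor $\cosh(x\theta)$ is
non-decreasing in $\theta\ge0$. By \eqref{Eq:Concave}, so is $h_{\sigma'}/h_\sigma$
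for $\sigma\le\sigma'$.

(ii) Let $\chi(\sigma)=Ee^{-\sigma^2Z^2/2}$. Jensen's inequality gives
$\chi(\sigma)\ge e^{-\sigma^2EZ^2/2}$. For $\sigma\ge1$, restricting to
$|Z|\le1/\sigma$ gives $\chi(\sigma)\ge2e^{-1/2}h(1)/\sigma$. Hence
$\chi(\sigma)\ge(1+\sigma^2)^{-C}$ for all $\sigma$. For $k\in\{1/2,1/4\}$, symmetry
gives
$$
 \int e^{-k(x-\theta)^2}h_\sigma(\theta)d\theta
 =e^{-kx^2}\cdot Ee^{-k\sigma^2Z^2}\cdot
 \frac{\int\cosh(2kx\theta)e^{-k\theta^2}h_\sigma(\theta)d\theta}
      {\int e^{-k\theta^2}h_\sigma(\theta)d\theta}.
$$
The last factor is non-decreasing in $\sigma$, by the argument in (i). The middle
factor lies in $[\chi(\sigma),1]$. This proves (ii), and also shows that
\begin{equation}\label{Eq:mLower}
 m_\sigma(x)\ge\chi(\sigma)\phi(x).
\end{equation}

(iii) Let $g(x)=\int\theta^2\pi_\sigma(\theta|x)d\theta$, an even function. As
$h_\sigma$ is non-increasing in $|\theta|$, we have
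$g(x)\le\int\theta^2\phi(x-\theta)d\theta=1+x^2$. So $Eg(t+W_1)\le2+t^2$, which
suffices if $\sigma\ge1$ or $|t|\ge1$. Otherwise, \eqref{Eq:mLower} gives
$Eg(W_1)\le\chi(1)^{-1}\int g\,m_\sigma=\sigma^2EZ^2/\chi(1)$. Since
$\cosh(tx)\le1+t^2\cosh x$ for $|t|\le1$, we conclude from
$$
 Eg(t+W_1)=e^{-t^2/2}E[g(W_1)\cosh(tW_1)]\le Eg(W_1)+t^2E[(1+W_1^2)\cosh W_1].
$$

(iv) In Bayes' formula, the numerator is at most $\phi(0)P(\sigma|Z|\ge a/2)$. By
\eqref{Eq:mLower}, the denominator is at least $\chi(1)\phi(2a)$.

(v) Let $\omega(t)=\sup_{|x-x'|\le t}|\log h(x)-\log h(x')|$. If
$h(x)\propto e^{-|x|^r}$, then $\omega(t)\le t^r$. If $h$ has polynomial tails,
then \eqref{Eq:Poly} gives $\omega(t)\le\log(h(0)/h(1))+\kappa\log(1+t)$. In both
cases
$$
 \omega(t/\sigma)\le t^2/8+CT(\sigma),\qquad t\ge0.
$$
This follows from Young's inequality in the first case, and from
$\log(1+t/\sigma)\le\log(1+t)+\log_+(1/\sigma)$ in the second. It remains to note
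that
$$
 \tilde m_\sigma(x)\le h_\sigma(x)\int e^{-t^2/4+\omega(|t|/\sigma)}dt,\qquad
 m_\sigma(x)\ge2\phi(1)e^{-\omega(1/\sigma)}h_\sigma(x).
$$
\end{proof}

\subsection{Exclusion of small regularities}

Locating a hyperparameter by comparing marginal likelihoods is a standard device;
see \cite{KSVZ16,RS17}. We need only a one-sided version.

\begin{lemma}\label{Lem:Alpha}
Let $\alpha_0\in\mathcal A$ and $K=K_{\alpha_0}$. Let $r\in(0,1]$ be such that
$-\log h(x)\le C(1+|x|^r)$. For every $C_0>0$ there is $u>0$ such that, uniformly
over all $f_0\in L^2$ with
\begin{equation}\label{Eq:Cost}
 \sum_{l\ge1}\min\big\{\theta_{0,l}^2,\ |\theta_{0,l}/\sigma_l(\alpha_0)|^r\big\}\le C_0K,
\end{equation}
we have $E^{(n)}_{f_0}\Pi^G(\alpha<\alpha_0-u/\log n\,|\,X^{(n)})\lesssim1/K$.
\end{lemma}

\begin{proof}
Each factor in \eqref{Eq:Lambda} has the form
$$
 \frac{m_\sigma(Y_l)}{\phi(W_l)}
 =\int e^{W_l(\theta-\theta_{0,l})-(\theta-\theta_{0,l})^2/2}h_\sigma(\theta)d\theta.
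$$
We bound its logarithm from below in two ways:
\begin{align}
 \log\frac{m_\sigma(Y_l)}{\phi(W_l)}
 &\ge-W_l\theta_{0,l}-(\theta_{0,l}^2+\sigma^2EZ^2)/2,\label{Eq:Low1}\\
 \log\frac{m_\sigma(Y_l)}{\phi(W_l)}
 &\ge-\log_+\sigma-C(1+|\theta_{0,l}/\sigma|^r).\label{Eq:Low2}
\end{align}
The first is Jensen's inequality. For the second, restrict the integral to
$|\theta-\theta_{0,l}|\le\min\{\sigma,1\}$. On this interval
$h_\sigma(\theta)\ge\sigma^{-1}h(1+|\theta_{0,l}|/\sigma)$, and the average of
$e^{W_l(\theta-\theta_{0,l})}$ is at least one.

Let $\mu_l$ be the $l$-th term of \eqref{Eq:Cost}, and let
$U=\{l>K:\mu_l=\theta_{0,l}^2\}$. For $l>K$ outside $U$ we have
$|\theta_{0,l}|>1>\sigma_l(\alpha_0)$, and so
$|\theta_{0,l}/\sigma_l(\alpha_0)|^r=\mu_l\ge1$. For $l\le K$ we have
$\sigma_l(\alpha_0)\ge1$, and so $|\theta_{0,l}/\sigma_l(\alpha_0)|^r\le1+\mu_l$.
Therefore
$$
 \sum_{l\notin U}\big(1+|\theta_{0,l}/\sigma_l(\alpha_0)|^r\big)\le2(1+C_0)K.
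$$
For $\alpha\in[\alpha_0-1/\log n,\alpha_0]$ we have
$\sigma_l(\alpha)\ge\sigma_l(\alpha_0)$. By \eqref{Eq:K}, we also have
$\sum_l\log_+\sigma_l(\alpha)+\sum_{l>K}\sigma_l(\alpha)^2\lesssim K$. Using
\eqref{Eq:Low1} on $U$ and \eqref{Eq:Low2} elsewhere gives, for these $\alpha$,
$$
 \log\Lambda(\alpha)\ge-CK-\sum_{l\in U}W_l\theta_{0,l}.
$$
The last sum does not depend on $\alpha$ and has variance at most $C_0K$. By
Chebyshev's inequality and \eqref{Eq:Window}, there is $C_1>0$ such that
$\int\Lambda\,dG\ge e^{-C_1K}$ with probability at least $1-C_0/K$.

Now let $J=\lceil(C_1+1)K\rceil$. By \eqref{Eq:K}, we can fix $u$ so large that
$\sigma_l(\alpha)\ge\sqrt{2\pi}e^2h(0)$ for all $l\le J$ and all
$\alpha<\alpha_0-u/\log n$. The event $\{\sum_{l\le J}W_l^2\le2J\}$ has probability
at least $1-2/J$. On this event, since $m_\sigma\le h(0)/\sigma$, the product of the
first $J$ factors of $\Lambda(\alpha)$ is at most $e^{-J}$ for all such $\alpha$.
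The product of the remaining factors has expectation at most one, by Fatou's lemma.
Fubini's theorem then bounds the quantity in the statement by
$C_0/K+2/J+e^{C_1K-J}\lesssim1/K$.
\end{proof}

\subsection{The oracle inequality}

The next lemma makes no assumption on the truth. The summation over subsets at the
end of its proof is familiar from model selection \cite{BM01,CV12}.

\begin{lemma}\label{Lem:Oracle}
In the setting of Theorem \ref{Theo:Laplace} or \ref{Theo:Main}, the following hold
uniformly in $f_0\in L^2$, $I\subset\N$, $\ua>0$, $\alpha'\in\mathcal A$ and $K>0$:
\begin{align}
 \Rcal(I)&\lesssim\sum_{l\in I}\big(\sigma_l(\ua)^2+\theta_{0,l}^2\big),\label{Eq:Simple}\\
 \Rcal(I)&\lesssim K+K'+\sum_{l\in I}\min\big\{\sigma_l(\ua)^2+\theta_{0,l}^2,\
 T(\sigma_l(\alpha'))+\log_+(l/K)\big\}.\label{Eq:Oracle}
\end{align}
Here $K'=K_{\alpha'}$ if $G((\alpha',\infty))>0$, and $K'=0$ otherwise.
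\end{lemma}

\begin{proof}
If $\alpha\ge\ua$, then $\sigma_l(\alpha)\le\sigma_l(\ua)$. So Lemma
\ref{Lem:Uni}(i) and (iii) give
$$
 \E[\1_{\{\alpha\ge\ua\}}\theta_l^2]
 \le E^{(n)}_{f_0}\int\theta^2\pi_{\sigma_l(\ua)}(\theta|Y_l)d\theta
 \lesssim\sigma_l(\ua)^2+\theta_{0,l}^2,
$$
which proves \eqref{Eq:Simple}.

For a finite set $D\subset\N$, let $\Lambda_D(\alpha)$ be the product
\eqref{Eq:Lambda} with $\tilde m$ in place of $m$ for $l\in D$. Then
\begin{equation}\label{Eq:Ratio}
 \E\Big[\exp\Big(\frac14\sum_{l\in D}(\theta_l-Y_l)^2\Big)\Big|X^{(n)}\Big]
 =\frac{\int\Lambda_D\,dG}{\int\Lambda\,dG}.
\end{equation}
Write $T_l=T(\sigma_l(\alpha'))$ and $\Gamma_D=\exp(C\sum_{l\in D}T_l)$, with $C$
from Lemma \ref{Lem:Uni}(v). Since $T$ is non-increasing, that bound gives
$\Lambda_D(\alpha)\le\Gamma_D\Lambda(\alpha)$ for $\alpha\le\alpha'$. For
$\alpha>\alpha'$ and $\alpha''\in[\alpha'-1/\log n,\alpha']$, Lemma
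\ref{Lem:Uni}(ii) and \eqref{Eq:K} give
$$
 \Lambda_D(\alpha)\le\Lambda_D(\alpha'')\prod_{l\ge1}(1+\sigma_l(\alpha'')^2)^C
 \le e^{CK_{\alpha'}}\Gamma_D\Lambda(\alpha'').
$$
Average over $\alpha''$ with respect to $G$ and use \eqref{Eq:Window}. After
absorbing the factor $\log n$ in the exponential, we get
$\Lambda_D(\alpha)\le e^{CK_{\alpha'}}\Gamma_D\int\Lambda\,dG$. Adding the
contributions of $\alpha\le\alpha'$ and $\alpha>\alpha'$, we see that
\eqref{Eq:Ratio} is at most $e^{CK'}\Gamma_D$ almost surely.

We have $\Delta_l^2\le2(\theta_l-Y_l)^2+2W_l^2$, $Ee^{W_l^2/4}=\sqrt2$ and
$T_l\ge1$. Hence, for some constant $C_2$ and all finite $D$,
$$
 \E\exp\Big(\frac18\sum_{l\in D}\Delta_l^2\Big)\le\exp\Big(C_2K'+C_2\sum_{l\in D}T_l\Big).
$$
Set $\lambda_l=8C_2T_l+16\log_+(l/K)$. For every $J\in\N$,
\begin{align*}
 \E\exp\Big(\frac18\sum_{l\le J}(\Delta_l^2-\lambda_l)_+\Big)
 &\le\sum_{D\subset\{1,\dots,J\}}\E\exp\Big(\frac18\sum_{l\in D}(\Delta_l^2-\lambda_l)\Big)\\
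 &\le e^{C_2K'}\prod_{l\le J}\big(1+\min\{1,K^2/l^2\}\big)\le e^{C_2K'+2K}.
\end{align*}
Jensen's inequality and monotone convergence give
$\E\sum_{l\ge1}(\Delta_l^2-\lambda_l)_+\le8C_2K'+16K$. Now write
$\Delta_l^2=\min\{\Delta_l^2,\lambda_l\}+(\Delta_l^2-\lambda_l)_+$ and apply
\eqref{Eq:Simple} to single indices. This yields \eqref{Eq:Oracle}.
\end{proof}

\subsection{Upper bounds}

We split the series in \eqref{Eq:Markov} into low, intermediate and high
frequencies. For polynomial tails, the squared thresholds that we use at
intermediate frequencies grow linearly with the level, as in Delyon and Juditsky
\cite{DJu96}.

\begin{lemma}\label{Lem:Upper}
In the setting of Theorem \ref{Theo:Laplace} or \ref{Theo:Main}, let $\eps_n$ be
the rate stated there. There is a cut-off $\ua=\ua_n>0$ such that, uniformly over
the ball under consideration,
$$
 E^{(n)}_{f_0}\Pi^G(\alpha<\ua|X^{(n)})\to0,\qquad
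 \sum_{j\ge0}2^{jw}\Rcal(I_j)\lesssim n\eps_n^2.
$$
\end{lemma}

\begin{proof}
If $p\ge2$, the ball is contained in $B^\beta_{2\infty}(R)$ by H\"older's
inequality, and we work with the latter. So let $p\le2$. Write $N=2^j$ and
$L=K_\beta=n^{1/(2b)}$, and note that $L^{1+w}/n=n^{-2(\beta-s)/(2\beta+d)}$. There
are $\eta_j\ge0$ with $\|\eta\|_{\ell^q}\le R$ such that
\begin{equation}\label{Eq:Block}
 \sum_{l\in I_j}|\theta_{0,l}|^p=\eta_j^p(nN^{-c})^{p/2}=\eta_j^pN(L/N)^{bp},
 \qquad\sum_{l\in I_j}\theta_{0,l}^2\le R^2nN^{-c}.
\end{equation}
For $r\in(0,1]$ and $\rho=r/(2-r)$, separating the cases $|t|\le\sigma^{-\rho}$ and
$|t|>\sigma^{-\rho}$ shows that
\begin{equation}\label{Eq:Elem}
 \min\{t^2,|t/\sigma|^r\}\le|t|^p\sigma^{-\rho(2-p)},\qquad
 \min\{t^2,\sigma^{-2\rho}\}\le|t|^p\sigma^{-\rho(2-p)}.
\end{equation}

\emph{Step 1: low and high frequencies.} In each case below we choose
$\alpha_0\in(s,\beta]$, put $K_0=K_{\alpha_0}$, and choose $N_*\ge K_0$. A block
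$I_j$ is called low if $N<K_0$, intermediate if $K_0\le N<N_*$, and high if
$N\ge N_*$. Our choices will satisfy
\begin{equation}\label{Eq:Check}
 nN_*^{-c}\le K_0,\qquad
 \sum_{K_0\le N<N_*}\ \sum_{l\in I_j}|\theta_{0,l}|^p\sigma_l(\alpha_0)^{-\rho(2-p)}
 \lesssim K_0.
\end{equation}
These conditions imply \eqref{Eq:Cost}. Indeed, since
$\sigma_l(\alpha_0)\ge\sqrt n\,l^{-b}$, a low block contributes at most
$\sum_{l\in I_j}(1+|l^bf_{0,l}|^p)\lesssim N$. The intermediate blocks are handled
by \eqref{Eq:Elem}, and the high ones by \eqref{Eq:Block}. Lemma \ref{Lem:Alpha}
then gives the first claim, with $\ua=\alpha_0-u/\log n$.

Let $V_j=\sum_{l\in I_j}\sigma_l(\ua)^2$. Since $K_{\ua}\simeq K_0$ and
$\ua\to\alpha_0>s$,
\begin{equation}\label{Eq:Var}
 \sum_{N\ge K_0}V_j\lesssim K_0,\qquad\sum_{N\ge K_0}N^wV_j\lesssim K_0^{1+w}.
\end{equation}
Apply \eqref{Eq:Oracle} to the union of the low blocks, with $\alpha'=\alpha_0$ and
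$K=K_0$. There are fewer than $2K_0$ terms and each is bounded. For the high blocks
use \eqref{Eq:Simple}, \eqref{Eq:Block}, \eqref{Eq:Var} and $w<c$. We obtain
\begin{equation}\label{Eq:LowHigh}
 \sum_{N<K_0}N^w\Rcal(I_j)+\sum_{N\ge N_*}N^w\Rcal(I_j)\lesssim K_0^{1+w}+nN_*^{w-c}.
\end{equation}
If $p=2$, take $\alpha_0=\beta$ and $N_*=L$. Then $nN_*^{-c}=L$ and there are no
intermediate blocks, so \eqref{Eq:LowHigh} proves the lemma in both settings. From
now on, $p<2$.

\emph{Step 2: polynomial tails.} Take $\alpha_0=\beta$ and
$N_*=(n/\log n)^{1/c}$, which exceeds $K_0=L$ because $c<2b$. Lemma \ref{Lem:Alpha}
applies with any $r\in(0,1]$. As $bp>1$, we can take $r$ so small that
$b\rho(2-p)<bp-1$. By \eqref{Eq:Block}, the sum in \eqref{Eq:Check} is then at most
a multiple of $\sum_{N\ge L}N(L/N)^{bp-b\rho(2-p)}\lesssim L$. So \eqref{Eq:Check}
holds.

For an intermediate block, set $K=L(L/N)^{1+w}\le L$. If $K\ge K_A$, choose
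$\alpha'\in[\beta,A]$ with $K_{\alpha'}=K$. Otherwise choose $\alpha'=A$, for which
$K'=0$. In both cases $K'\le K\le K_{\alpha'}$, and hence
$$
 T(\sigma_l(\alpha'))+\log_+(l/K)\lesssim1+\log_+(l/K)\lesssim\log(eN/L),
 \qquad l\in I_j.
$$
Since $\min\{t^2,\lambda\}\le|t|^p\lambda^{1-p/2}$, the bound \eqref{Eq:Oracle}
gives
$$
 N^w\Rcal(I_j)\lesssim L^{1+w}\frac LN+N^wV_j
 +\eta_j^p\,L^{bp}N^{1+w-bp}\log^{1-p/2}(eN/L).
$$
Over the intermediate blocks, the first two terms sum to $O(L^{1+w})$. Recalling
that $L^{bp}=n^{p/2}$ and $bp-1=cp/2$, the third sums to at most a multiple of
$$
 \begin{cases}
 L^{1+w} & \text{in the dense zone},\\
 n^{p/2}(\log n)^{1-p/2}(\log n)^{(1-p/q)_+} & \text{in the critical zone},\\
 n^{p/2}N_*^{w-cp/2}(\log n)^{1-p/2} & \text{in the sparse zone}.
 \end{cases}
$$
In the critical zone we applied H\"older's inequality to $\sum_j\eta_j^p$, which
has $O(\log n)$ terms. In each zone, the displayed quantity equals $n(\eps_n^*)^2$.

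It remains to compare $L^{1+w}=n^{(1+w)/(2b)}$ and
$nN_*^{w-c}=n^{w/c}(\log n)^{2\zeta}=n(\log n/n)^{2\zeta}$. The difference
$w/c-(1+w)/(2b)$ has the sign of $1+w-bp$. So both quantities are
$O(n(\eps_n^*)^2)$ in every zone, and \eqref{Eq:LowHigh} completes this case.

\emph{Step 3: exponential tails.} Here $q=p$, so $\sum_j\eta_j^p\le R^p$. Put
$y_0=1/(2b)$ and $y_*=(1-z)/c$. The equation for $z$ and the inequality $2b>1+c$
give
\begin{equation}\label{Eq:z}
 \rho(y_*/z-1)=z,\qquad v_0:=\max\{y_0,z\}<\frac1{1+c}<y_*.
\end{equation}
For $v\in(0,1)$ let $\alpha(v)=d(1/v-1)/2$, so that $K_{\alpha(v)}=n^v$. Take
$\alpha_0=\alpha(v_0)$ and $N_*=n^{y_*}$. Then $\alpha_0\in(s,\beta]$, because
$1+w<1/v_0\le2b$. Moreover $nN_*^{-c}=n^z\le K_0$, and
$$
 K_0^{1+w}+nN_*^{w-c}\lesssim\max\{L^{1+w},n^zN_*^w\}=n\eps_n^2 .
$$
Write $N=n^y$. By \eqref{Eq:Block}, uniformly for $v\in[z/2,v_0]$,
\begin{equation}\label{Eq:F}
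 \sum_{l\in I_j}|\theta_{0,l}|^p\sigma_l(\alpha(v))^{-\rho(2-p)}
 \lesssim\eta_j^p\,n^{F(y,v)},\quad
 F(y,v):=\frac p2(1-cy)+\Big(1-\frac p2\Big)\rho\Big(\frac yv-1\Big).
\end{equation}
We have $F(y_0,y_0)=y_0$ and, by \eqref{Eq:z}, $F(y_*,z)=z$. It follows that
$F(v_0,v_0)\le y_0$ and $F(y_*,v_0)\le z$. As $F$ is affine in $y$, we get
$F(y,v_0)\le v_0$ on $[v_0,y_*]$. Summing \eqref{Eq:F} proves \eqref{Eq:Check}.

For $\alpha'=\alpha(v)$ and $l\ge K=n^v$, the threshold in \eqref{Eq:Oracle} is at
most a multiple of $\sigma_l(\alpha')^{-2\rho}$. If $z\ge y_0$, apply
\eqref{Eq:Oracle} once, to the union of the intermediate blocks, with $v=v_0=z$. By
\eqref{Eq:Elem}, \eqref{Eq:Check} and \eqref{Eq:Var}, the result is $O(n^z)$. The
weighted sum over these blocks is thus $O(n^zN_*^w)$, as required.

If $z<y_0$, then $K_0=L$, and we let $v$ depend on the block. Let $g$ be the affine
function with $g(y_0)=y_0$ and $g(y_*)=z$. It is positive and decreasing on
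$[y_0,y_*]$, so $y/g(y)$ is strictly convex there. Hence $F(y,g(y))-g(y)$ is
strictly convex and vanishes at both endpoints. Comparing it with its two chords
through the midpoint, we find $\delta_0>0$ such that
$$
 F(y,g(y))-g(y)\le-\delta_0H(y),\qquad H(y):=\min\{y-y_0,\,y_*-y\}.
$$
The function $F(y,v)-v$ is Lipschitz on $[y_0,y_*]\times[z/2,y_0]$. For small enough
$\delta>0$, the choice $v(y)=g(y)-\delta H(y)$ therefore lies in $[z/2,y_0]$ and
satisfies $F(y,v(y))\le v(y)$. Apply \eqref{Eq:Oracle} to $I_j$ with $v=v(y)$. By
\eqref{Eq:Elem} and \eqref{Eq:F},
$$
 N^w\Rcal(I_j)\lesssim N^wV_j+n^{wy+g(y)}n^{-\delta H(y)}
 \le N^wV_j+n\eps_n^2\big\{(L/N)^\delta+(N/N_*)^\delta\big\}.
$$
Here we used that the affine function $wy+g(y)$ is largest at an endpoint. Summing
over the intermediate blocks, and using \eqref{Eq:Var} and \eqref{Eq:LowHigh},
completes the proof.
\end{proof}

\subsection{Lower bounds}

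The first lemma is the classical minimax lower bound, stated for data-dependent
distributions. We include a proof for completeness.

\begin{lemma}\label{Lem:Minimax}
Assume \eqref{Eq:Range} and let $R>0$. Let $\eps_n$ be either $\eps_n^*$ or
$n^{-(\beta-s)/(2\beta+d)}$. There is $\delta>0$ such that, for large $n$ and every
Markov kernel $Q(\cdot|X^{(n)})$,
$$
 \sup_{f_0\in B^\beta_{pq}(R)}E^{(n)}_{f_0}
 Q\big(\|f-f_0\|_{H^s}>\delta\eps_n\,\big|\,X^{(n)}\big)\ge1/3.
$$
\end{lemma}

\begin{proof}
Take $a>0$ and finitely many disjoint groups $D_i\subset I_{j_i}$ with
$|D_i|\ge4e^{a^2}$. Choose independent uniform indices $l_i\in D_i$, and let
$\theta_{0,l}$ equal $a$ at these indices and zero elsewhere. Draw $f$ from $Q$, and
let $\hat l_i$ be the first index maximising $f_l$ over $D_i$. Condition on the
indices of the other groups, and let $P_0$ be the law obtained when $D_i$ carries no
signal. Two applications of the Cauchy-Schwarz inequality give
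$$
 P(\hat l_i=l_i)\le\frac1{|D_i|}\sum_{l\in D_i}\big(e^{a^2}P_0(\hat l_i=l)\big)^{1/2}
 \le\big(e^{a^2}/|D_i|\big)^{1/2}\le\frac12.
$$
If $\hat l_i\ne l_i$, then $\sum_{l\in D_i}\Delta_l^2\ge a^2/2$. The variable
$\sum_i2^{j_iw}\1_{\{\hat l_i\ne l_i\}}$ is bounded by $\Sigma=\sum_i2^{j_iw}$ and
has mean at least $\Sigma/2$. So it is at least $\Sigma/4$ with probability at least
$1/3$, and in that case $n\|f-f_0\|_{H^s}^2\ge a^2\Sigma/8$.

It remains to choose the groups. In each of the following choices, $f_0$ lies in the
ball and $|D_i|\ge4e^{a^2}$, provided that the constant $\delta_1>0$ is small.

First, split one block with $2^j\simeq n^{1/(2b)}$ into groups of eight, and take
$a^2=\delta_1$. This gives the rate $n^{-(\beta-s)/(2\beta+d)}$.

Second, for $p<2$, take as the only group a block with
$2^j\simeq(n/\log n)^{1/c}$, and $a^2=\delta_1\log n$. This gives the rate
$(\log n/n)^\zeta$.

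Third, in the critical zone with $q>p$, fix $1/(2b)<y_1<y_2<1/c$ and take
$a^2=\delta_1\log n$. In each block with $n^{y_1}\le2^j\le n^{y_2}$, form
$$
 k_j=\big\lfloor(n2^{-jc})^{p/2}(\log n)^{-p/2-p/q}\big\rfloor\ge1
$$
groups of size $\lfloor2^j/k_j\rfloor$. These sizes exceed a fixed positive power of
$n$. In the notation of \eqref{Eq:Block},
$\eta_j\le\sqrt{\delta_1}(\log n)^{-1/q}$. Since $w=cp/2$, we get
$a^2\Sigma\simeq n^{p/2}(\log n)^{2-p/2-p/q}=n(\eps_n^*)^2$.
\end{proof}

The last two lemmas use a single large coefficient that the posterior shrinks
towards zero. Lower bounds based on over-shrunk coefficients were obtained for
deterministic weights in \cite{ACE26,DFGrev}. Here the weights depend on the data.

\begin{lemma}\label{Lem:Spike}
In the setting of Theorem \ref{Theo:Laplace} with $p<2$, there is $\delta>0$ such
that
$$
 \sup_{f_0\in B^\beta_{pp}(R)}E^{(n)}_{f_0}\Pi^G\big(
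 \|f-f_0\|_{H^s}>\delta n^{-(1-z)\zeta}\,\big|\,X^{(n)}\big)\to1.
$$
\end{lemma}

\begin{proof}
Keep the notation of Step 3 above. For a constant $M\ge1$, let $N$ be the power of
two in $[MN_*,2MN_*)$. Let $\theta_{0,N}=a:=R\sqrt nN^{-c/2}$, and let all other
coefficients vanish. Then $f_0$ lies in the ball, $a\to\infty$, and
$a^2\le R^2n^z$. So \eqref{Eq:Cost} holds with $\alpha_0=\alpha(z)$ and $C_0=R^2$.
By Lemma \ref{Lem:Alpha}, there is $u$, independent of $M$, such that the posterior
concentrates on $\alpha\ge\alpha(z)-u/\log n$. For these $\alpha$, \eqref{Eq:z}
gives
$$
 \sigma:=\sigma_N(\alpha)\le M^{-1/2}e^{uy_*/d}n^{-z/(2\rho)},
$$
and hence
$$
 (a/\sigma)^r=a^2(\sigma^{-\rho}/a)^{2-r}
 \ge a^2\big(M^{\rho/2}e^{-u\rho y_*/d}/R\big)^{2-r}.
$$
Since $P(|Z|\ge x)\lesssim e^{-x^r/2}$, we can fix $M$ so large that
$P(|Z|\ge a/(2\sigma))\lesssim e^{-3a^2}$. On the event $\{|W_N|\le a\}$, whose
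probability tends to one, Lemma \ref{Lem:Uni}(iv) then gives
$\pi_\sigma(|\theta|\ge a/2\,|\,Y_N)\lesssim e^{-a^2}$. Finally, $|\theta_N|<a/2$
implies $\|f-f_0\|_{H^s}^2\ge N^wa^2/(4n)\simeq n^{-2(1-z)\zeta}$.
\end{proof}

\begin{lemma}\label{Lem:Weights}
Let $h$ be admissible, $N=2^j\ge2$ and $0<a\le\sqrt N$. Suppose that
$\theta_{0,N}=a$ and $\theta_{0,l}=0$ for $l\in I_{j-1}$. There are $\delta,C>0$,
depending only on $h$ and $w$, such that on the event $\{|W_N|\le a\}$, for all
non-increasing $\tau\in\ell^2$,
$$
 \Pi_\tau\big(n\|f-f_0\|_{H^s}^2<\delta N^wa^2\,\big|\,X^{(n)}\big)
 \le C/N+Ce^{2a^2}P(|Z|\ge\sqrt N/2).
$$
\end{lemma}

\begin{proof}
Let $\sigma_0=a/\sqrt N\le1$. Suppose first that $\sqrt n\tau_N\le\sigma_0$. By
Lemma \ref{Lem:Uni}(iv), the posterior probability of $|\theta_N|\ge a/2$ is at most
$Ce^{2a^2}P(|Z|\ge\sqrt N/2)$; this is trivial if $\tau_N=0$. When $|\theta_N|<a/2$,
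we have $n\|f-f_0\|_{H^s}^2\ge N^wa^2/4$.

Otherwise, $\sqrt n\tau_l\ge\sigma_0$ for all $l\in I_{j-1}$. By Lemma
\ref{Lem:Uni}(i), for each such $l$ and any data,
$$
 \Pi_\tau(|\theta_l|\ge\sigma_0|X^{(n)})\ge\pi_{\sigma_0}(|\theta|\ge\sigma_0|0)
 \ge E\big[e^{-Z^2/2}\1_{\{|Z|\ge1\}}\big]=:\delta_h>0.
$$
These $N/2$ events are independent under the posterior. By Chebyshev's inequality,
at least $\delta_hN/4$ of them occur, except with posterior probability at most
$C/N$. In that case
$n\|f-f_0\|_{H^s}^2\ge(N/2)^w\delta_hN\sigma_0^2/4=2^{-w-2}\delta_hN^wa^2$. The claim
follows with $\delta=2^{-w-2}\delta_h$.
\end{proof}

\end{document}
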